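\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\tM}{\widetilde{\mathbb{M}}_{n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Minimax Smooth Projection under Unknown Graphical Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smooth projection estimator (SPE) of Battey and Liu fits a mixture density to a nonparametric pilot by least squares. Its criterion is known to converge uniformly at rate $\max\{n^{-1/2},r_n,s_n\}$, where $r_n$ is the squared $\LL_2$ risk of the pilot and $s_n$ measures its distance from the empirical distribution. We construct a corrected criterion that attains $\max\{n^{-1/2},r_n\}$ over all mixing distributions without smoothness or Donsker conditions, and that improves on $r_n$ when the density factorises. For a positive $s$-smooth Markov random field on $[0,1]^d$ with clique number $w$, it converges at rate $\max\{n^{-1/2},n^{-4s/(4s+w)}\}$. We prove that this is the minimax rate for every graph, decomposable or not. The procedure does not use the graph. Root-$n$ convergence is therefore possible exactly when $s\geq w/4$, whereas earlier methods require $s\geq w/2$ or $s\geq d/4$. For Gaussian location mixtures, the excess risk of the resulting estimator is at most the square of this rate, up to a logarithmic factor.
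\end{abstract}

\section{Introduction}

A mixture is a convenient summary of a multivariate density, but it is an awkward vehicle for structural information such as conditional independence. \citet{BL} reconcile the two by letting a nonparametric pilot $\widehat f^P$ absorb the structure and then projecting the pilot onto a mixture class. Their smooth projection estimator (SPE) minimises $\widehat{\MM}_n(g)=\int(\widehat f^P-g)^2dP_n$ as a proxy for $\MM_0(g)=\int(f_0-g)^2dP$, where $f_0$ is the density of the sampling distribution $P$. Their main theorem states that, over a class of finite mixtures,
\begin{equation}\label{eqBL}
\sup_g\bigl|\widehat{\MM}_n(g)-\MM_0(g)\bigr|=O_p\bigl(\max\{n^{-1/2},r_n,s_n\}\bigr).
\end{equation}
Here $r_n$ bounds $\EE\|\widehat f^P-f_0\|_2^2$, and $s_n$ bounds the expected uniform distance between the pilot and empirical distribution functions. The theorem requires $f_0$ to be bounded with integrable first derivatives, and the pilot to lie in a Donsker class. Structure enters \eqref{eqBL} only through the pilot, so the bound is never better than $r_n$. Higher order $U$-statistics do improve on $r_n$ for functionals such as $\MM_0(g)$ \citep{BR,BM,Laurent,KP,Tchetgen}, but their rates are governed by the ambient dimension $d$.

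In this paper we obtain both gains at once. We add to $\widehat{\MM}_n$ three correction terms, built from the \emph{relative} error of the pilot. The corrected criterion improves on \eqref{eqBL} for a general pilot (Theorem \ref{thmRate}). Under a graphical model it attains the minimax rate, without logarithmic loss and without knowledge of the graph (Theorem \ref{thmMinimax} and Table \ref{tabRates}). We also bound the excess risk of its minimiser from above and below (Theorem \ref{thmExcess}). The minimax rate in Theorem \ref{thmMinimax} is the main contribution. To our knowledge it is new even for a single functional such as $\int f_0^2$.

\begin{table}[ht]
\centering
\caption{Rates for estimating $\MM_0$ when $f_0$ is a positive $s$-smooth Markov random field on $[0,1]^d$ with clique number $w$.}\label{tabRates}
\begin{tabular}{l|l|l}
\toprule
 & Rate & Root-$n$ when\\
\midrule
Bound \eqref{eqBL}, at best & $n^{-1/2}\vee n^{-2s/(2s+w)}$ & $s\geq w/2$\\
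Higher order estimators ignoring structure & $n^{-1/2}\vee n^{-4s/(4s+d)}$ & $s\geq d/4$\\
Corrected criterion (minimax) & $n^{-1/2}\vee n^{-4s/(4s+w)}$ & $s\geq w/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Corrected smooth projection estimator}

\subsection{Notation}

We observe $Y_1,\ldots,Y_{2n}$, $n\geq3$, drawn independently from $P$, which has Lebesgue density $f_0$ on $\RR^d$. The pilot, abbreviated to $p=\widehat f^P$, is computed from the last $n$ observations, and $e=f_0-p$ is its error. $P_n$ is the empirical measure of the first $n$ observations, and $\EE'$ denotes expectation conditional on the last $n$. We write $Ph=\int h\,dP$. Other integrals, and the norms $\|\cdot\|_r$, refer to Lebesgue measure. The dimension is fixed, and the constants $c,C$ may change from line to line but never depend on $n$.

Given component densities $\{f_\theta:\theta\in\Theta\}$, let $\mathcal G$ be the set of all probability measures on $\Theta$ and let $f_G=\int f_\theta\,dG(\theta)$. For a density $f$ put $\MM_f(g)=\int(f-g)^2f$, so that $\MM_0=\MM_{f_0}$.

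Let $Q=[0,1]^d$ and $x_A=(x_i)_{i\in A}$. If $j$ is the largest integer strictly below $s$, the H\"older norm $\|\psi\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $j$ and the $(s-j)$-H\"older constants of those of order $j$.

Fix $\ell=\lfloor d/4\rfloor$. For real $k\geq1$ and nonempty $A\subseteq\{1,\ldots,d\}$, partition $[0,1]^A$ into dyadic cubes of side $2^{-j}$, where $j=\lfloor|A|^{-1}\log_2k\rfloor$. There are at most $k$ cubes. Let $V_{k,A}$ consist of the functions on $Q$ that depend only on $x_A$ and are, on each cube, polynomials of degree at most $\ell$ in each coordinate. Define
\[
V_k=\sum_{A}V_{k,A},
\]
where the sum runs over \emph{all} nonempty $A$. These spaces increase with $k$ and have dimension at most $Ck$. We write $\Pi_k$ for the orthogonal projection of $\LL_2(Q)$ onto $V_k$, and $\Pi_k(x,y)$ for its kernel. An explicit formula is given in the proof of Lemma \ref{lemKernel}.

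\subsection{Motivation for the correction}

Let $\cA$ be a nonempty family of nonempty subsets of $\{1,\ldots,d\}$, and let $L$ and $(s_A)_{A\in\cA}$ be positive numbers. Denote by $\cH$ the class of densities $f$ that vanish off $Q$ and satisfy
\begin{equation}\label{eqClass}
\log f(x)=\text{constant}+\sum_{A\in\cA}\psi_A(x_A)\quad(x\in Q),\qquad\|\psi_A\|_{C^{s_A}}\leq L.
\end{equation}
The effective smoothness of $\cH$ is $\sigma=\min_{A\in\cA}s_A/|A|$.

\begin{example}
Suppose that $\log f_0\in C^s(Q)$ and that $f_0$ is Markov with respect to a graph with clique number $w$. The Hammersley--Clifford theorem gives \eqref{eqClass}, with $\cA$ the complete subsets of the graph. Each $\psi_A$ is a signed sum of sections of $\log f_0$ \emph{\citep[proof of Theorem 3.9]{Lauritzen}}, so $s_A=s$ and $\sigma=s/w$. For forests, cycles of length at least four and square lattices, $w\leq2$ however large $d$ is.
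\end{example}

\begin{remark}
Estimation of $f_0$ itself in models of this kind is studied by \emph{\citet{Stone}}, \emph{\citet{Forest}}, \emph{\citet{VTA}} and \emph{\citet{Fan}}, among others.
\end{remark}

The ideal criterion is a cubic polynomial in the pilot error:
\begin{equation}\label{eqExpand}
\MM_0(g)=\int(p-g)^2p+\int(3p-g)(p-g)e+\int(3p-2g)e^2+\int e^3.
\end{equation}
The linear term can be estimated by a sample mean, and the last two terms are of order $r_n$. To estimate them, one approximates $e$ in a linear space of dimension $K$, at the cost of a stochastic error $\sqrt K/n$. The difficulty is that $\cH$ is curved: $e$ depends jointly on all $d$ coordinates even when $f_0$ and $p$ both factorise. However,
\[
e/p=\log f_0-\log p+O(e^2).
\]
Thus $e/p$ is within $O(e^2)$ of a sum of low dimensional functions, which $V_K$ approximates well. The bias of our correction is quadratic in the approximation error, so the curvature contributes only $O(\|e\|_4^4)$. This turns out to be negligible for every $\sigma>0$.

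\subsection{Construction of the corrected SPE}\label{secConstruction}

Fix a bound $B\geq1$ and a tuning parameter $K\in[n,n^2]$, and put
\[
N=\sqrt{nK},\qquad\rho=\sqrt K/n\in[n^{-1/2},1].
\]
With $b=\max\{p,1/B\}$, define $T_kh=b\,\Pi_k(h/b)$ on $Q$ and $T_kh=0$ off $Q$. For a bounded weight $a$, introduce the multilinear forms
\begin{align*}
\Lambda_{2,a}(h_1,h_2)&=\int_Qa\,(2h_1-T_Kh_1)(T_Kh_2),\\
\Lambda_{3,a}(h_1,h_2,h_3)&=\int_Qa\Bigl[(T_nh_1-3h_1)(T_nh_2)(T_nh_3)+3(2h_1-T_Kh_1)(T_Kh_2)(T_nh_3)\\
&\qquad\qquad+(3h_1-T_nh_1-2T_Nh_1)(T_Nh_2-T_nh_2)(T_Nh_3-T_nh_3)\Bigr].
\end{align*}
Each can be written as $\Lambda(h_1,\ldots,h_m)=\int_{Q^m}\lambda(y)\prod_ih_i(y_i)\,dy$ with a bounded kernel $\lambda$. Let $Z_i=\delta_{Y_i}-p(y)\,dy$, where $\delta_y$ is the point mass at $y$. Then
\[
U_n\Lambda=\frac{(n-m)!}{n!}\sum_{i_1,\ldots,i_m\leq n\text{ distinct}}\int_{Q^m}\lambda\;dZ_{i_1}\cdots dZ_{i_m}
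\]
satisfies $\EE'U_n\Lambda=\Lambda(e,\ldots,e)$. The corrected criterion is
\begin{equation}\label{eqCriterion}
\tM(g)=P_n(p-g)^2+2\Bigl\{P_n[p(p-g)]-\int p^2(p-g)\Bigr\}+U_n\Lambda_{2,3p-2g}+U_n\Lambda_{3,1}.
\end{equation}
Its first term is $\widehat{\MM}_n(g)$. Its last term does not involve $g$ and can be omitted when minimising.

\begin{remark}
Expanding around a pilot and estimating the terms by $U$-statistics is the method of \emph{\citet{BM}}, \emph{\citet{Laurent}} and \emph{\citet{Robins}}. The use of unequal resolutions in a cubic term is due to \emph{\citet{KP}}; see also \emph{\citet{Tchetgen}}. Smoothing a ratio to a preliminary density is familiar from \emph{\citet{HG}}. What is specific to our construction is the choice of $T_k$, and the resulting bound \eqref{eqFourth}.
\end{remark}

If $\theta\mapsto f_\theta$ is Lipschitz in supremum norm, as it is for Gaussian components, put $\Theta_n=\Theta$ and $[G]=G$. Otherwise let $\Theta_n$ be a maximal $\rho$-separated subset of $\Theta$, and obtain $[G]$ from $G$ by moving each $\theta$ to a nearest point of $\Theta_n$. The corrected SPE minimises $\tM(f_G)$ over probability measures $G$ on $\Theta_n$. It retains the finite representation of the original SPE, by the argument of \citet{Lindsay}.

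\begin{lemma}\label{lemSupport}
Under Conditions \ref{condPilot} and \ref{condMix} below, $G\mapsto\tM(f_G)$ is convex, and its minimum over probability measures on $\Theta_n$ is attained by a measure with at most $n+2$ atoms.
\end{lemma}

\subsection{Statistical properties of the corrected SPE}

Theorem \ref{thmRate} uses Conditions \ref{condDensity}--\ref{condMix}. The sharper results that follow it use Condition \ref{condGraph}.

\begin{condition}\label{condDensity}\emph{[on true density].}
$f_0\leq B$.
\end{condition}

\begin{condition}\label{condPilot}\emph{[on pilot estimator].}
$p$ takes values in $[0,B]$ and $\EE\|p-f_0\|_2^2\leq r_n<\infty$.
\end{condition}

Any pilot can be truncated to $[0,B]$ without increasing its error. It need not integrate to one.

\begin{condition}\label{condMix}\emph{[on mixture class].}
$\Theta\subset\RR^d$ is compact, $f_\theta(y)$ is jointly measurable, and for all $\theta,\theta'\in\Theta$ we have $f_\theta\leq B$ and $\|f_\theta-f_{\theta'}\|_2\leq B|\theta-\theta'|$.
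\end{condition}

Let $R_k=e-T_ke$, and define
\[
\Delta_n=\sup_{G\in\mathcal G}\bigl|\tM(f_{[G]})-\MM_0(f_G)\bigr|,\qquad t_n=\int R_K^2+\int\bigl(|R_n|+|R_N|\bigr)R_N^2.
\]

\begin{theorem}\label{thmRate}
Under Conditions \ref{condDensity}--\ref{condMix}, for every $K\in[n,n^2]$,
\begin{equation}\label{eqGeneral}
\EE'\Delta_n\leq C\bigl(\sqrt K/n+t_n\bigr)\qquad\text{and}\qquad t_n\leq C\|e\|_2^2.
\end{equation}
In particular, $K=n$ gives $\EE\Delta_n\leq C\max\{n^{-1/2},r_n\}$. Suppose in addition that $f_0$ and $p$ vanish off $Q$ and are at least $1/B$ on $Q$. Then, with $\alpha_k=\inf_{v\in V_k}\sup_Q|\log(f_0/p)-v|$,
\begin{equation}\label{eqFourth}
t_n\leq C\bigl(\alpha_K^2+\alpha_n\alpha_N^2+\|e\|_4^4\bigr).
\end{equation}
The constants depend only on $d$, $B$ and the family $\{f_\theta\}$.
\end{theorem}

The first part removes from \eqref{eqBL} the term $s_n$, the Donsker condition and all differentiability in $y$. The second part replaces the square of the pilot error by its fourth power, plus approximation errors that structure makes small.

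\begin{condition}\label{condGraph}\emph{[on structure and tuning].}
$f_0\in\cH$, $\log B\geq2^{d+1}L+1$, and $K=n^{2/(1+4\gamma)}$, where $\gamma=\min\{\sigma,1/4\}$.
\end{condition}

Condition \ref{condGraph} implies $|\log f_0|\leq\log B-1$ on $Q$. It also gives $\rho=K^{-2\gamma}=v_n$, where
\[
v_n=n^{-4\gamma/(1+4\gamma)}=\max\bigl\{n^{-1/2},\,n^{-4\sigma/(1+4\sigma)}\bigr\}.
\]

We next give an explicit pilot that does not use $\cA$. Put $k_0=(n/\log n)^{1/(1+2\gamma)}$ and $J=\lceil\log_2d\rceil$. From the pilot sample form $J+1$ disjoint blocks of size $\lfloor n/(J+1)\rfloor$, with empirical measures $P^{(0)},\ldots,P^{(J)}$. Let $\bar f$ be the function $\int\Pi_{k_0}(\cdot,y)\,dP^{(0)}(y)$ truncated to $[1/B,B]$, and set
\begin{equation}\label{eqNewton}
u_0=\Pi_{k_0}\log\bar f,\qquad u_j=u_{j-1}-1+\int\Pi_{k_0}(\cdot,y)\exp\{-u_{j-1}(y)\}\,dP^{(j)}(y),\quad1\leq j\leq J.
\end{equation}
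On $Q$, take $p=\exp(u_J)$ if $\|u_J\|_\infty\leq\log B$, and $p=1$ otherwise. Off $Q$, take $p=0$. The updates are gradient steps for the loss $u\mapsto P\exp(-u)+\int_Qu$ of \citet{JL}. They converge quickly because the Hessian of this loss at $\log f_0$ is the identity.

\begin{proposition}\label{propPilot}
Under Condition \ref{condGraph}, for all large $n$ and uniformly over $\cH$, this pilot satisfies $\|e\|_\infty\leq C(\log n/n)^{\gamma/(1+2\gamma)}$ with probability at least $1-Cn^{-2}$. Consequently $\EE\|e\|_\infty^8\leq Cv_n^2$.
\end{proposition}

\begin{theorem}\label{thmMinimax}
Fix any $\cA$, $(s_A)$ and $L$. The following hold for all large $n$.
\begin{itemize}
\item[(i)] Under Conditions \ref{condMix} and \ref{condGraph}, with the pilot \eqref{eqNewton}, $\sup_{f_0\in\cH}\EE\Delta_n\leq Cv_n$.
\item[(ii)] For every fixed bounded density $g$ on $\RR^d$ there is a $c>0$ such that
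\[
\inf_{\widehat T}\sup_{f_0\in\cH}\EE\bigl|\widehat T-\MM_0(g)\bigr|\geq cv_n.
\]
The infimum is over all estimators based on $Y_1,\ldots,Y_{2n}$, including those that use $\cA$.
\end{itemize}
\end{theorem}

Thus neither uniformity over the mixture class nor ignorance of the graph affects the rate. For given $d$ and $B$, the procedure depends on $\cH$ only through $\gamma$. The single choice $\gamma=1/4$, $K=n$ therefore gives root-$n$ convergence on every such class on which it is possible.

We turn to the estimator itself. Let $\phi$ be the $N(0,qI_d)$ density for a fixed $q>0$, let $\Theta\subseteq\RR^d$ be any nonempty closed set, and put
\[
\cF=\Bigl\{\int\phi(\cdot-\theta)\,dG(\theta):G\in\mathcal G\Bigr\},\qquad\cE_f(g)=\MM_f(g)-\inf_{\cF}\MM_f.
\]

\begin{theorem}\label{thmExcess}
The following hold for all large $n$.
\begin{itemize}
\item[(i)] Under Condition \ref{condGraph}, with the pilot \eqref{eqNewton}, every estimator $\widetilde f\in\cF$ such that $\tM(\widetilde f)\leq\inf_\cF\tM+1/n$ satisfies
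\[
\sup_{f_0\in\cH}\EE\,\cE_{f_0}(\widetilde f)\leq C\Bigl(\frac{\log n}{\log\log n}\Bigr)^dv_n^2.
\]
\item[(ii)] If $\Theta=\RR^d$ and $\sigma\leq1/4$, every estimator $\widehat g$ with values in $\cF$ satisfies $\sup_{f_0\in\cH}\EE\,\cE_{f_0}(\widehat g)\geq cv_n^2$.
\end{itemize}
\end{theorem}

For $\Theta=\RR^d$, an excess risk of order $1/n$ up to logarithms is thus attainable if and only if $\sigma\geq1/4$. By \eqref{eqConvex} below, part (i) also bounds the squared $\LL_2(P)$ distance from $\widetilde f$ to the ideal projection. No identifiability of the mixing distribution is needed.

\section{Discussion}

\subsection{Comparison to first order corrections}

Without its two $U$-statistics, \eqref{eqCriterion} is a standard one-step estimator. \citet{KBW} use such estimators for projections of densities onto finite dimensional models. The rate $\max\{n^{-1/2},r_n\}$ in Theorem \ref{thmRate} is what this theory would predict. For $\int f_0^2$, \citet{BKW} show that first order estimators are minimax when only the accuracy of the pilot is known, and \citet{LMR} compare them with second order estimators in that setting.

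On $\cH$, no pilot has worst-case squared $\LL_2$ risk of smaller order than $n^{-2\sigma/(1+2\sigma)}$. This is the classical lower bound for the densities that depend on $x_A$ alone, where $A$ attains $\sigma$. Theorem \ref{thmMinimax} therefore improves polynomially on every bound of the form \eqref{eqBL} whenever $\sigma<1/2$.

\subsection{Comparison to unstructured higher order corrections}

When $\cA$ consists of the single set $\{1,\ldots,d\}$, $v_n$ is the classical rate $n^{-1/2}\vee n^{-4s/(4s+d)}$. When $w<d$, the last row of Table \ref{tabRates} is polynomially faster than both of the others, unless one of them is already $n^{-1/2}$. For instance, a Lipschitz field on the $4\times4$ lattice with diagonal edges has $s=1$, $w=4$ and $d=16$. The three rates are then $n^{-1/3}$, $n^{-1/5}$ and $n^{-1/2}$. The same improvement holds for general smooth integral functionals (Proposition \ref{propFunctional}).

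\subsection{Limitations}

Our results concern the corrected criterion, which uses sample splitting and a known bound $B$. We make no new claim about $\widehat{\MM}_n$ itself. The constants grow with $d$, and the sharp rates require $f_0$ to be bounded away from zero on its support $Q$. When $\sigma<1/4$ the tuning uses $\sigma$, and we have not studied adaptation in that range. We do not know the exact logarithmic factor in Theorem \ref{thmExcess}.

\appendix
\section{Further propositions}

\begin{proposition}\label{propFunctional}
Let $\Phi$ be four times continuously differentiable on $(0,\infty)$. Under Condition \ref{condGraph}, with the pilot \eqref{eqNewton}, the estimator
\[
\widehat T=\int_Q\{\Phi(p)-p\,\Phi'(p)\}+P_n\Phi'(p)+U_n\Lambda_{2,\Phi''(p)/2}+U_n\Lambda_{3,\Phi'''(p)/6}
\]
satisfies $\sup_{f_0\in\cH}\EE|\widehat T-\int_Q\Phi(f_0)|=O(v_n)$. If $\Phi''(1)\neq0$, as for the entropy and for $\int f_0^2$, this rate is minimax.
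\end{proposition}

\begin{proof}
We use the results of Appendix \ref{appProofs}. A third order Taylor expansion around $p$, with Lemmata \ref{lemBias} and \ref{lemU}, gives $\EE'|\widehat T-\int_Q\Phi(f_0)|\leq C(\rho+t_n+\|e\|_4^4)$. This has expectation $O(v_n)$ by Proposition \ref{propPilot} and \eqref{eqEt}. For the densities of Lemma \ref{lemLower} with $I=[0,1]$,
\[
\int_Q\Phi(f_\omega)-\Phi(1)=\tfrac12\Phi''(1)\beta^2+O(\beta^3)
\]
uniformly in $m$ and $\omega$. The two testing arguments in the proof of Theorem \ref{thmMinimax}(ii) therefore apply.
\end{proof}

\section{Proofs}\label{appProofs}

\subsection{Definitions and preliminary lemmata}

A kernel $S$ on $Q\times Q$ is said to be \emph{of size $k$} if
\[
\sup_{x,y}|S(x,y)|\leq Ck,\qquad\sup_x\int|S(x,y)|\,dy+\sup_y\int|S(x,y)|\,dx\leq C.
\]
Then $\int S(x,y)^2dy\leq Ck$ and $\int S(x,y)^2dx\leq Ck$. By Schur's test, the associated operator and its adjoint $S^*$ have norm at most $C$ on $\LL_2$ and on $\LL_\infty$.

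\begin{lemma}\label{lemKernel}
Under Condition \ref{condPilot}, $\Pi_k$ and $T_k$ are of size $k$. For bounded $u$ on $Q$, $\|u-\Pi_ku\|_\infty\leq C\inf_{v\in V_k}\|u-v\|_\infty$. If $f_0\in\cH$ then, on $Q$,
\begin{equation}\label{eqApprox}
\|\log f_0-\Pi_k\log f_0\|_\infty\leq Ck^{-\gamma},\qquad\|f_0-\Pi_kf_0\|_\infty\leq Ck^{-\gamma/d}.
\end{equation}
\end{lemma}

\begin{proof}
For $j\geq0$, let $E_j$ be the orthogonal projection of $\LL_2[0,1]$ onto the piecewise polynomials of degree at most $\ell$ on dyadic intervals of length $2^{-j}$. Let $E_{-1}$ project onto the constants. The ranges are nested, so $E_iE_j=E_{\min(i,j)}$. Write $j_+=\max(j,0)$. The Legendre basis shows that the kernel of $E_j$ is bounded by $(\ell+1)^22^{j_+}$, and that it vanishes unless both arguments lie in the same dyadic interval of length $2^{-j_+}$.

The projection $\Pi_{k,A}$ onto $V_{k,A}$ has the form $E_{j_1}\otimes\cdots\otimes E_{j_d}$ with $\sum_i(j_i)_+\leq\log_2k$. Operators of this form are of size $k$, commute, and are closed under multiplication. Commutativity gives
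\[
\Pi_k=\mathrm{Id}-\prod_A(\mathrm{Id}-\Pi_{k,A}),
\]
which is a signed sum of a bounded number of such operators. Hence $\Pi_k$ is of size $k$, and so is $T_k(x,y)=b(x)\Pi_k(x,y)/b(y)$. The second claim follows because $u-\Pi_ku=(\mathrm{Id}-\Pi_k)(u-v)$ for $v\in V_k$.

The cubes defining $V_{k,A}$ have side at most $2k^{-1/|A|}$. Taylor expansion on each cube approximates $\psi_A$ to within $Ck^{-\min(s_A,\ell+1)/|A|}$, and this is at most $Ck^{-\gamma}$ because $\ell+1>d/4$. Finally, $f_0$ is H\"older continuous with exponent $\gamma$ on $Q$, so it is within $Ck^{-\gamma/d}$ of $V_{k,\{1,\ldots,d\}}$.
\end{proof}

\begin{lemma}\label{lemBias}
Under Conditions \ref{condDensity} and \ref{condPilot}, for bounded $a$,
\begin{align*}
\int ae^2-\Lambda_{2,a}(e,e)&=\int aR_K^2,\\
\int ae^3-\Lambda_{3,a}(e,e,e)&=\int a\bigl\{3(T_ne)R_K^2+(3R_n-2R_N)R_N^2\bigr\}.
\end{align*}
Both expressions are bounded in absolute value by $C\|a\|_\infty t_n$.
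\end{lemma}

\begin{proof}
The first identity follows from $e^2=(2e-T_Ke)T_Ke+R_K^2$. For the second, put $u=T_ne$ and $v=T_Ne-T_ne$, so that $R_n=e-u=v+R_N$. Then
\[
e^3=(u-3e)u^2+3ue^2+R_n^3,\qquad R_n^3=(3R_n-2v)v^2+(3v+R_N)R_N^2.
\]
Substitute the expression for $e^2$, and note that $3R_n-2v=3e-T_ne-2T_Ne$ and $3v+R_N=3R_n-2R_N$. The final bound holds because $\|T_ne\|_\infty\leq C$.
\end{proof}

The next lemma collects three known inequalities. Part (a) is Rosenthal's inequality. Part (b) is Proposition 2.4 of \citet{GLZ}, combined with decoupling as in their Section 2.5. Part (c) is Corollary 2.2.5 of \citet{vdVW} for the Orlicz function $x^\nu$. For a random variable $X$ we write $|X|_\nu=(\EE'|X|^\nu)^{1/\nu}$.

\begin{lemma}\label{lemKnown}
Let $\nu>2$.
\begin{itemize}
\item[(a)] For bounded $h$, $|(P_n-P)h|_\nu\leq C_\nu\{(Ph^2/n)^{1/2}+\|h\|_\infty/n\}$.
\item[(b)] If $\lambda$ is bounded and has $P$-mean zero in each argument, then
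\[
\Bigl|\sum_{i\neq j}\lambda(Y_i,Y_j)\Bigr|_\nu^2\leq C_\nu\Bigl\{n^2\iint\lambda^2\,dP\,dP+n\sup_yP\bigl[\lambda(y,\cdot)^2+\lambda(\cdot,y)^2\bigr]+\|\lambda\|_\infty^2\Bigr\}.
\]
\item[(c)] Let $(X_t)$ be a separable process on a bounded subset of $\RR^m$, with $m<\nu$. If $|X_t|_\nu\leq\rho$ and $|X_t-X_{t'}|_\nu\leq\rho|t-t'|$, then $\EE'\sup_t|X_t|\leq C\rho$, where $C$ depends only on $m$, $\nu$ and a bound on the diameter of the index set.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lemU}
Let $D_m(a)=U_n\Lambda_{m,a}-\Lambda_{m,a}(e,\ldots,e)$. Under Conditions \ref{condDensity} and \ref{condPilot}, for $\nu>2$,
\[
|D_3(a)|_2\leq C\rho\|a\|_\infty,\qquad|D_2(a)|_2\leq C\rho\|a\|_2,\qquad|D_2(a)|_\nu\leq C_\nu\rho\bigl(\|a\|_2+\rho\|a\|_\infty\bigr),
\]
where the norms of $a$ are taken on $Q$.
\end{lemma}

\begin{proof}
Consider an $m$-linear form $\Lambda$ with kernel $\lambda$, extended by zero off $Q^m$. For $\mathcal I\subseteq\{1,\ldots,m\}$, obtain $\lambda_{\mathcal I}$ by integrating the arguments outside $\mathcal I$ against $e$. Write $Z_i=(\delta_{Y_i}-P)+e(y)\,dy$ and expand. This expresses $U_n\Lambda-\Lambda(e,\ldots,e)$ as a sum, over nonempty $\mathcal I$, of $U$-statistics whose kernels are the $\lambda_{\mathcal I}$ centred under $P$ in each argument. Summands with different index sets are uncorrelated, centring is an $\LL_2$ contraction, and $f_0\leq B$. Therefore
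\begin{equation}\label{eqHoeffding}
|U_n\Lambda-\Lambda(e,\ldots,e)|_2^2\leq C\sum_{\mathcal I\neq\emptyset}n^{-|\mathcal I|}\|\lambda_{\mathcal I}\|_2^2.
\end{equation}

\noindent\textbf{Control over $D_3$.} Each of the three terms of $\Lambda_{3,a}$ has the form $\int_Qa(S_1h_1)(S_2h_2)(S_3h_3)$. Here $S_1$ has norm at most $C$ on $\LL_2$ and $\LL_\infty$, while $S_2,S_3$ are of sizes $(k_2,k_3)=(n,n)$, $(K,n)$ or $(N,N)$. In every case $k_2,k_3\leq K$ and $k_2k_3\leq nK$. Assume $\|a\|_\infty\leq1$, and note that $\|S_ie\|_\infty\leq C$.

If $\mathcal I=\{i\}$, then $\lambda_{\mathcal I}$ is $S_i^*$ applied to a bounded function on $Q$, so $\|\lambda_{\mathcal I}\|_2^2\leq C$. If $\mathcal I=\{i,j\}$ with $i<j$, then $\lambda_{\mathcal I}(\cdot,z)=S_i^*[a'S_j(\cdot,z)]$ with $a'$ bounded. Hence $\|\lambda_{\mathcal I}\|_2^2\leq C\iint S_j^2\leq CK$. Finally, $\lambda(\cdot,y,z)=S_1^*[aS_2(\cdot,y)S_3(\cdot,z)]$, so
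\[
\|\lambda\|_2^2\leq C\iiint S_2(x,y)^2S_3(x,z)^2\,dy\,dz\,dx\leq Ck_2k_3\leq CnK.
\]
The right side of \eqref{eqHoeffding} is thus at most $C(1/n+K/n^2)\leq C\rho^2$.

\medskip\noindent\textbf{Control over $D_2$.} With $S=2\,\mathrm{Id}-T_K$, the kernel is $\lambda(\cdot,z)=S^*[aT_K(\cdot,z)]$, that is,
\[
\lambda(y,z)=2a(y)T_K(y,z)-\int_Qa(x)T_K(x,y)T_K(x,z)\,dx.
\]
The first expression gives $\|\lambda\|_2^2\leq CK\|a\|_2^2$. The second shows that $\lambda$ is $\|a\|_\infty$ times a kernel of size $K$. The functions $\lambda_{\{1\}}=S^*[aT_Ke]$ and $\lambda_{\{2\}}=T_K^*[aSe]$ have $\LL_2$ norms at most $C\|a\|_2$ and supremum norms at most $C\|a\|_\infty$. The bound on $|D_2(a)|_2$ now follows from \eqref{eqHoeffding}.

For the higher moment, Lemma \ref{lemKnown}(a) bounds the two linear terms by $C_\nu(n^{-1/2}\|a\|_2+n^{-1}\|a\|_\infty)$. Centring changes $\lambda$ by at most $C\|a\|_\infty$ at every point. Lemma \ref{lemKnown}(b) therefore bounds the degenerate term by
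\[
C_\nu n^{-2}\bigl(n\sqrt K\|a\|_2+\sqrt{nK}\|a\|_\infty+K\|a\|_\infty\bigr).
\]
Since $n^{-1/2}\leq\rho$, the claim follows.
\end{proof}

The lower bounds use the random sign construction of \citet{BM}, placed on one member of $\cA$. Choose $A\in\cA$ with $s_A/|A|=\sigma$. Write $s=s_A$, and relabel the coordinates so that $A=\{1,\ldots,w\}$. Fix an integer $\kappa>3s$ and a smooth function $\varphi$, compactly supported in $(0,1)^w$, that has $\int\varphi^2=1$ and is orthogonal to all polynomials of degree below $\kappa$. A multiple of a $\kappa$th partial derivative of a bump function will do. Fix also an interval $I\subseteq[0,1]$ of positive length.

For an integer $m\geq1$, let $j$ range over the elements of $\{0,\ldots,m-1\}^w$ with $j_1/m\in I$. For signs $\omega_j$ and $\beta\geq0$, define on $Q$
\[
\varphi_j(x)=\varphi(mx_A-j),\qquad h_\omega=\beta\sum_j\omega_j\varphi_j,\qquad f_\omega=1+h_\omega,\qquad\chi_m=\sum_j\varphi_j^2.
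\]
The supports are disjoint, so $h_\omega^2=\beta^2\chi_m$ and $\|\chi_m\|_\infty\leq C$. We write $\MM_1$ and $\cE_1$ for the criterion and excess risk under the uniform density on $Q$. As in \eqref{eqExpand},
\begin{equation}\label{eqPerturb}
\MM_{f_\omega}(g)-\MM_1(g)=\int_Q(3-g)(1-g)h_\omega+\beta^2\int_Q(3-2g)\chi_m+\int_Qh_\omega^3.
\end{equation}

\begin{lemma}\label{lemLower}
For a sufficiently small constant $c_0>0$, the following hold.
\begin{itemize}
\item[(a)] If $\beta\leq c_0m^{-s}$, then $f_\omega\in\cH$ and $f_\omega\geq1/2$ on $Q$.
\item[(b)] For integrable $v$, $\int_Qv\chi_m\to\int_{Q\cap\{x_1\in I\}}v$ as $m\to\infty$.
\item[(c)] Let $m=\lceil n^{2/(w+4s)}\rceil$ and $\beta=c_0m^{-s}$, so that $\beta^2\asymp n^{-4\sigma/(1+4\sigma)}$. Let the signs be independent and uniform. Every test of the uniform density against $f_\omega$, based on $2n$ observations, has error probabilities summing to at least $3/4$, the second being averaged over $\omega$.
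\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\int h_\omega=0$ and $|h_\omega|\leq1/2$. The function $\log f_\omega$ depends only on $x_A$, and its derivatives of order $i$ are bounded by $C_i\beta m^i$. Interpolating between consecutive orders gives $\|\log f_\omega\|_{C^s}\leq C\beta m^s\leq L$.

(b) For continuous $v$ this is convergence of Riemann sums. It extends to integrable $v$ because the $\chi_m$ are uniformly bounded.

(c) Let $\omega'$ be an independent copy of $\omega$. Under the uniform density, the second moment of the averaged likelihood ratio is
\[
\EE\Bigl(1+\beta^2m^{-w}\sum_j\omega_j\omega_j'\Bigr)^{2n}\leq\cosh(2n\beta^2m^{-w})^{m^w}\leq\exp(2n^2\beta^4m^{-w})\leq\exp(2c_0^4).
\]
For small $c_0$, the total variation distance is therefore at most $1/4$.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Lemma \ref{lemSupport}]
The criterion is $P_ng^2$ plus an affine functional of $g$, so it is convex. Moreover, $\tM(f_G)$ is a continuous function of the $G$-average of the vector
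\[
\Bigl(f_\theta(Y_1),\ldots,f_\theta(Y_n),\ \int p^2f_\theta-U_n\Lambda_{2,f_\theta}\Bigr)\in\RR^{n+1}.
\]
These vectors form a compact set, since either $\Theta_n$ is finite or they are continuous in $\theta$. The minimum over their convex hull is attained, and Carath\'eodory's theorem represents the minimiser by at most $n+2$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmRate}]
Put $X(g)=-4(P_n-P)(pg)-2D_2(g)$, which is linear in $g$. By \eqref{eqExpand}, \eqref{eqCriterion} and Lemma \ref{lemBias},
\begin{equation}\label{eqDecomp}
\tM(g)-\MM_0(g)=X_0+X(g)+(P_n-P)g^2+2\int gR_K^2,
\end{equation}
where
\[
X_0=3(P_n-P)p^2+3D_2(p)+D_3(1)-3\int pR_K^2-\Bigl\{\int e^3-\Lambda_{3,1}(e,e,e)\Bigr\}
\]
does not involve $g$. Lemmata \ref{lemBias} and \ref{lemU} give $\EE'|X_0|\leq C(\rho+t_n)$. For a mixture $g$, the last term of \eqref{eqDecomp} lies between $0$ and $2Bt_n$. If $G$ is supported on $\Theta_n$, then Fubini's theorem gives
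\begin{equation}\label{eqExtreme}
|X(f_G)|+|(P_n-P)f_G^2|\leq\sup_{\theta\in\Theta_n}|X(f_\theta)|+\sup_{\theta,\theta'\in\Theta_n}|(P_n-P)(f_\theta f_{\theta'})|.
\end{equation}

Under either definition of $\Theta_n$, Condition \ref{condMix} implies
\[
\|f_\theta-f_{\theta'}\|_2+\rho\|f_\theta-f_{\theta'}\|_\infty\leq C|\theta-\theta'|\qquad(\theta,\theta'\in\Theta_n).
\]
Since $f_\theta\leq B$, the products $f_\theta f_{\theta'}$ satisfy the corresponding bound on $\Theta_n^2$. Also $\|f_\theta\|_2\leq\sqrt B$. Take $\nu=2d+1$. By Lemmata \ref{lemKnown}(a) and \ref{lemU}, both processes in \eqref{eqExtreme} satisfy the hypotheses of Lemma \ref{lemKnown}(c), up to a constant factor. Their suprema thus have conditional expectation at most $C\rho$. Finally,
\[
|\MM_0(f_{[G]})-\MM_0(f_G)|\leq C\|f_0\|_2\|f_{[G]}-f_G\|_2\leq C\rho.
\]
This proves the first bound in \eqref{eqGeneral}. The second follows from $\|R_k\|_2\leq C\|e\|_2$ and $\|R_k\|_\infty\leq C$.

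Under the additional hypotheses, $e=0$ off $Q$ and $b=p$ on $Q$. Hence $R_k=p\,(\mathrm{Id}-\Pi_k)(e/p)$ on $Q$. Since $f_0/p\in[B^{-2},B^2]$, we have
\[
e/p=\log(f_0/p)+\xi,\qquad|\xi|\leq Ce^2.
\]
Put $\xi_k=\xi-\Pi_k\xi$. Lemma \ref{lemKernel} gives
\begin{equation}\label{eqResidual}
|R_k|\leq C(\alpha_k+|\xi_k|),\qquad\|\xi_k\|_2\leq C\|e\|_4^2,\qquad\|\xi_k\|_\infty\leq C\|e\|_\infty^2\leq C.
\end{equation}
It follows that $\int R_K^2\leq C(\alpha_K^2+\|e\|_4^4)$. Using $\alpha_N\leq\alpha_n\leq C$, we also obtain
\begin{align*}
\int(|R_n|+|R_N|)R_N^2&\leq C\int_Q(\alpha_n+|\xi_n|+|\xi_N|)(\alpha_N^2+\xi_N^2)\\
&\leq C\bigl(\alpha_n\alpha_N^2+\alpha_N^2\|e\|_4^2+\|e\|_4^4\bigr).
\end{align*}
The middle term is at most $\alpha_N^4+\|e\|_4^4$, and $\alpha_N^4\leq C\alpha_n\alpha_N^2$. This proves \eqref{eqFourth}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propPilot}]
Write $\Pi=\Pi_{k_0}$ and $\varepsilon=k_0^{-\gamma}=(k_0\log n/n)^{1/2}$. For a fixed function $v$ with $|v|\leq B$, consider
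\[
\zeta(x)=\int\Pi(x,y)v(y)\,d(P^{(j)}-P)(y).
\]
This function lies in $V_{k_0}$, so it is a polynomial of bounded degree on each of at most $k_0^d$ dyadic cubes. By equivalence of norms on polynomials, $\|\zeta\|_\infty$ is at most $C$ times the maximum of $|\zeta|$ over a fixed set of at most $Ck_0^d$ points. At each point, the summands are bounded by $Ck_0$ and have variance at most $Ck_0$. Bernstein's inequality and a union bound give
\begin{equation}\label{eqBernstein}
\Pr(\|\zeta\|_\infty>C\varepsilon)\leq n^{-2}.
\end{equation}

Let $\eta_j=\log f_0-u_j$. By \eqref{eqBernstein} with $v=1$ and by \eqref{eqApprox}, $\|\bar f-f_0\|_\infty\leq C\varepsilon^{1/d}$ with probability at least $1-n^{-2}$. On this event, Lemma \ref{lemKernel} gives $\|\eta_0\|_\infty\leq C\varepsilon^{1/d}$.

Now condition on the blocks preceding the $j$th, and suppose that $\|\eta_{j-1}\|_\infty\leq1$. Then $v=\exp(-u_{j-1})\leq B$. Since $u_{j-1}$ and the constants belong to $V_{k_0}$,
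\[
u_j=u_{j-1}+\Pi\{\exp(\eta_{j-1})-1\}+\zeta=\Pi\log f_0+\Pi\{\exp(\eta_{j-1})-1-\eta_{j-1}\}+\zeta.
\]
Hence $\|\eta_j\|_\infty\leq C(\varepsilon+\|\eta_{j-1}\|_\infty^2)$ with conditional probability at least $1-n^{-2}$. By induction, for large $n$ and with probability at least $1-(J+1)n^{-2}$,
\[
\|\eta_j\|_\infty\leq C_j\,\varepsilon^{\min(1,2^j/d)}\leq1\qquad(0\leq j\leq J).
\]
On this event $\|u_J\|_\infty\leq\log B$, so $p=\exp(u_J)$. As $2^J\geq d$, we obtain $\|e\|_\infty\leq C\varepsilon$. Since $\|e\|_\infty\leq B$ always, $\EE\|e\|_\infty^8\leq C(\varepsilon^8+n^{-2})\leq Cv_n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMinimax}]
(i) By construction, $p\in[1/B,B]$ on $Q$ and $\log p\in V_{k_0}\subseteq V_n$. Hence \eqref{eqApprox} gives $\alpha_k\leq Ck^{-\gamma}$ for all $k\geq n$. Because $K\leq n^2$,
\[
\alpha_n\alpha_N^2\leq C(n^2K)^{-\gamma}\leq CK^{-2\gamma}.
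\]
By \eqref{eqFourth} and Proposition \ref{propPilot},
\begin{equation}\label{eqEt}
\EE t_n\leq C\bigl(K^{-2\gamma}+\EE\|e\|_\infty^4\bigr)\leq Cv_n.
\end{equation}
Since $\rho=v_n$, the claim follows from \eqref{eqGeneral}.

(ii) Take $I=[0,1]$. As $g$ is a density, $\int_Q(3-2g)\geq1$. By Lemma \ref{lemLower}(b), $\int_Q(3-2g)\chi_m\geq1/2$ for large $m$.

Suppose first that $\sigma\leq1/4$, and choose $m$ and $\beta$ as in Lemma \ref{lemLower}(c). The last term of \eqref{eqPerturb} is $O(\beta^3)$. Under random signs, the first term has mean zero and variance at most $C\beta^2m^{-w}$. This is $o(\beta^4)$ because $2s<w$. Hence $\MM_{f_\omega}(g)-\MM_1(g)\geq\beta^2/4$ with probability tending to one.

Apply Lemma \ref{lemLower}(c) to the test that rejects when $\widehat T\geq\MM_1(g)+\beta^2/8$. It follows that, under some member of $\cH$, the error of $\widehat T$ is at least $\beta^2/8$ with probability at least $3/8-o(1)$. This suffices, since $\beta^2\asymp v_n$.

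If $\sigma>1/4$, fix a large $m$ and take all signs positive. By \eqref{eqPerturb}, $\beta\mapsto\MM_{f_\omega}(g)$ is smooth and nonconstant on $(0,c_0m^{-s})$, so its derivative is nonzero at some $\beta_0$. The densities with $\beta=\beta_0$ and $\beta=\beta_0+cn^{-1/2}$ have $\chi^2$ divergence at most $Cc^2/n$, while their criteria differ by an amount of exact order $n^{-1/2}$. For small $c$, the two laws of the sample are within $1/4$ in total variation. The same reduction to testing gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmExcess}]
Both $\MM_f$, for $f\in\cH$, and $\tM$ depend on $g$ only through its restriction to $Q$, and both are continuous on $C(Q)$. Members of $\cF$ have uniformly bounded derivatives of each order, so the closure $\overline\cF$ of $\cF$ in $C(Q)$ is compact and convex. Let $g_f^*$ minimise $\MM_f$ over $\overline\cF$. The projection inequality for convex sets gives
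\begin{equation}\label{eqConvex}
\cE_f(g)\geq\int(g-g_f^*)^2f\qquad(g\in\overline\cF).
\end{equation}

\noindent\textbf{Upper bound.} We use polynomial approximation of Gaussian mixtures, a device familiar from \citet{GvdV}. By Fourier inversion, the $r$th derivative of $\phi$ along a vector of length at most $\sqrt d$ is bounded by $(Cr)^{r/2}$. By Taylor's theorem, every member of $\overline\cF$ is therefore within $(C/r)^{r/2}$ of a polynomial of degree below $r$, uniformly on $Q$. Take $r=\lceil7\log n/\log\log n\rceil$, so that this error is at most $n^{-3}$ for large $n$.

Let $\pi_1,\ldots,\pi_D$, where $D=r^d$, be an $\LL_2(P)$-orthonormal basis of the polynomials of degree below $r$ in each coordinate. Since $f_0\geq1/B$ on $Q$, we have $\|\pi_j\|_2^2\leq B$ there. Expansion in Legendre polynomials then gives $\|\pi_j\|_\infty\leq\sqrt BD$. By Hoeffding's inequality, the event
\[
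\Omega=\Bigl\{\max_{i,j}|(P_n-P)(\pi_i\pi_j)|\leq\frac1{8D}\Bigr\}
\]
fails with probability at most $2D^2\exp(-cn/D^6)\leq C/n$. On $\Omega$, every $h$ in the span of the $\pi_j$ satisfies $|(P_n-P)h^2|\leq Ph^2/8$.

Write $g^*=g_{f_0}^*$ and $\cE=\cE_{f_0}(\widetilde f)$, and introduce the linear functional
\[
W(h)=X(h)+2(P_n-P)(g^*h)+2\int hR_K^2.
\]
From \eqref{eqDecomp} and $\tM(\widetilde f)\leq\tM(g^*)+1/n$ we obtain
\[
\cE\leq1/n+|W(\widetilde f-g^*)|+|(P_n-P)(\widetilde f-g^*)^2|.
\]
The kernel bound in the proof of Lemma \ref{lemU} shows that $|W(h)|\leq CK\|h\|_\infty\leq Cn^2\|h\|_\infty$ for all $h$. We may therefore replace $\widetilde f-g^*$ on the right by a polynomial $h$ within $2n^{-3}$ of it, at a cost of $C/n$. By \eqref{eqConvex}, $Ph^2\leq2\cE+C/n$. With $\overline W^2=\sum_jW(\pi_j)^2$, we have on $\Omega$
\[
\cE\leq\frac Cn+\overline W(Ph^2)^{1/2}+\frac{Ph^2}8\leq\frac Cn+2\overline W^2+\frac{Ph^2}4\leq\frac Cn+2\overline W^2+\frac\cE2.
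\]
As $\cE$ is bounded, $\EE\,\cE\leq C/n+4\EE\overline W^2$. By Lemma \ref{lemU}, \eqref{eqResidual} and Proposition \ref{propPilot},
\[
\EE W(\pi_j)^2\leq C\bigl(\rho^2+\EE\|R_K\|_\infty^4\bigr)\leq C\bigl(\rho^2+K^{-4\gamma}+\EE\|e\|_\infty^8\bigr)\leq Cv_n^2.
\]
Summing over $j$ proves (i).

\medskip\noindent\textbf{Lower bound.} When $\Theta=\RR^d$, Helly's selection theorem shows that $\overline\cF$ consists of the restrictions to $Q$ of the functions $\phi*G$, with $G$ a subprobability measure. Every such $G$ occurs, because the missing mass can be sent to infinity.

Let $g^*=\phi*G^*$ minimise $\MM_1$. Then $G^*\neq0$, since $\MM_1(\epsilon\phi)<\MM_1(0)$ for small $\epsilon>0$. The function $x_1\mapsto\int_{[0,1]^{d-1}}g^*(x)\,dx_2\cdots dx_d$ is positive, real analytic and integrable on $\RR$. It is therefore not constant on $[0,1]$, and we can choose the interval $I$ so that
\[
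c_1=\int_{Q\cap\{x_1\in I\}}\partial_1g^*\neq0.
\]

Take $m$ and $\beta$ as in Lemma \ref{lemLower}(c). By Taylor expansion on each cell and the vanishing moments of $\varphi$, the first term of \eqref{eqPerturb} is $O(\beta m^{-\kappa})=o(\beta^4)$. Hence, uniformly in $\omega$ and $g\in\overline\cF$,
\begin{equation}\label{eqShift}
\MM_{f_\omega}(g)-\MM_{f_\omega}(g^*)=\cE_1(g)-2\beta^2\int_Q(g-g^*)\chi_m+o(\beta^4).
\end{equation}

The translates $g_\tau(x)=g^*(x_1+\tau,x_2,\ldots,x_d)$ belong to $\overline\cF$. The map $\tau\mapsto\cE_1(g_\tau)$ is smooth and nonnegative, and it vanishes at zero. So $\cE_1(g_\tau)\leq C_1\tau^2$ for $|\tau|\leq1$ and some $C_1>0$. By Lemma \ref{lemLower}(b), $\int_Q(g_\tau-g^*)\chi_m=\tau\{c_1+o(1)\}+O(\tau^2)$. Taking $\tau=c_1\beta^2/C_1$ in \eqref{eqShift} gives
\[
\inf_\cF\MM_{f_\omega}\leq\MM_{f_\omega}(g^*)-c_1^2\beta^4/C_1+o(\beta^4).
\]
On the other hand, if $\cE_1(g)\leq c_2^2\beta^4$, then \eqref{eqConvex} and \eqref{eqShift} give
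\[
\MM_{f_\omega}(g)\geq\MM_{f_\omega}(g^*)-Cc_2\beta^4-o(\beta^4).
\]
Thus, for a small constant $c_2>0$ and large $n$, $\cE_1(g)\leq c_2^2\beta^4$ implies $\cE_{f_\omega}(g)>c_2^2\beta^4$ for every $\omega$. Apply Lemma \ref{lemLower}(c) to the test that rejects when $\cE_1(\widehat g)>c_2^2\beta^4$. Under some member of $\cH$, the excess risk of $\widehat g$ exceeds $c_2^2\beta^4$ with probability at least $3/8$. Since $\beta^4\asymp v_n^2$, this proves (ii).
\end{proof}

\end{document}
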